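\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Complete solution of a tropical optimization problem: a direct formula and a square-root bound on the number of generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We examine the minimization of $\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over an idempotent semifield, where $\bm{A}$ has $m$ rows and $n$ columns. Krivulin described all solutions by a generating matrix, which is extracted from a list of up to $n^{m+1}$ vectors built from a sparsified matrix. We strengthen this theorem in two ways. First, we give all solutions by one formula that involves no enumeration and is evaluated in linear time. Second, we prove that, if the columns of the sparsified matrix have $d_{1},\ldots,d_{n}$ nonzero entries, then the smallest generating matrix has at most $(\sum_{k}\prod_{j\ne k}(d_{j}+2))^{1/2}$ columns, and can be found in this time up to a polynomial factor. The bound is asymptotically attained for every odd $n$. For arbitrary matrices with $m\geq3n$, we improve the bound given by the tropical upper bound theorem by a factor exponential in $n$. The results are applied to just-in-time scheduling.
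\end{abstract}

\section{Introduction}

Tropical algebra, in which addition is idempotent, has been used in scheduling since its early days \cite{CG,Butkovic}. A typical requirement is that several activities finish as nearly together as possible. It leads to minimization of the span seminorm, studied by Butkovi\v{c} and Tam \cite{BT} and by Krivulin \cite{K13}, and, more generally, to the problem
$$
\text{minimize}\quad\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p},
$$
with a given $(m\times n)$-matrix $\bm{A}$ and given vectors $\bm{p}$ and $\bm{q}$.

The main theorem of Krivulin \cite{K17} solves this problem completely. Entries of $\bm{A}$ below a threshold are erased, which gives a sparsified matrix $\widehat{\bm{A}}$. Each choice of one nonzero entry per row of $\widehat{\bm{A}}$ produces $n$ vectors. After the dependent vectors are discarded, the rest form a matrix $\bm{S}_{0}$, and the solutions are $\bm{x}=\bm{S}_{0}\bm{v}$. The technique was later carried over to other problems \cite{K18,K20}. The only estimate that the theorem provides for the number $g$ of columns in $\bm{S}_{0}$ is the length of the initial list, which is exponential in $m$.

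Better estimates follow from tropical convexity. Allamigeon, Gaubert and Katz \cite{AGKpolar} describe the generators of closely related cones by minimal covers. If column $j$ of $\widehat{\bm{A}}$ has $d_{j}$ nonzero entries, their description gives
\begin{equation}
g\leq\sum_{k=1}^{n}\prod_{j\ne k}(d_{j}+1),
\label{I-grid}
\end{equation}
and the covers can be listed in incremental quasi-polynomial time \cite{Elbassioni}. Their tropical upper bound theorem \cite{AGKnumber} gives $g\leq U_{m,n}$, where $U_{m,n}$ is the number of facets of a cyclic polytope; Bayer, Peeva and Sturmfels \cite{BPS} proved a similar bound for monomial ideals. For fixed $n$, this number has order $m^{\nu}$, where
$$
\nu=\lfloor(n-1)/2\rfloor,
$$
and the exponent cannot be lowered \cite{KRSV,JL}. The standard constructions, however, fall short of $U_{m,n}$ by a factor exponential in $n$. For monomial ideals, the bound is known not to be attained in general \cite{BPS}, and the leading constant in four variables was found in \cite{AFT}.

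This paper has two aims. The first is to remove enumeration from the complete solution. Theorem~\ref{T-direct} shows that the solutions are exactly the vectors
$$
\bm{x}=(\bm{u}^{-}\oplus\Delta^{-1}(\widehat{\bm{A}}\bm{u})^{-}\bm{p}\bm{q}^{-})^{-},
\qquad
\Delta=(\bm{A}\bm{q})^{-}\bm{p},
$$
where $\bm{u}$ is any vector with $n$ nonzero components.

The second and principal aim is to find how large $\bm{S}_{0}$ can be. Theorem~\ref{T-main} replaces \eqref{I-grid} essentially by its square root,
\begin{equation}
g\leq\Bigl(\sum_{k=1}^{n}\prod_{j\ne k}(d_{j}+2)\Bigr)^{1/2},
\label{I-root}
\end{equation}
and constructs $\bm{S}_{0}$ at a matching cost. For every odd $n$, there are problems on which \eqref{I-root} is asymptotically an equality, whereas $U_{m,n}$ is too large by the factor $\nu^{\nu}/\nu!$. As a consequence, the worst case for $L\geq2n^{2}$ nonzero entries is $n(L/n)^{\nu}$ up to an absolute constant if $n$ is even, and $(L/n)^{\nu}$ up to a factor $\sqrt{en}$ if $n$ is odd. For dense matrices, \eqref{I-root} can exceed $U_{m,n}$. To cover this case, Theorem~\ref{T-rows} shows that the largest value of $g/U_{m,n}$ is $e^{-\Theta(n)}$ as $n\to\infty$, uniformly in $m\geq3n$. To our knowledge, these bounds are new.

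Several ingredients come from earlier work. Sparsification is taken from \cite{K17}. The greatest element of a cone below a given vector is the canonical projection of \cite{CGQ}; what we add is a formula for it that does not use generators. The description of generators as minimal vectors follows \cite{BSS,AGKpolar}, and treating rows one at a time in sorted order is a familiar device for such problems \cite{KRSV}. The form of \eqref{I-root} was suggested by bounds on the number of perfect matchings with given degrees \cite{AF}. One step in its proof is an elementary case of the negative correlation known for matching polynomials \cite{HL}.

Section~\ref{S-PR} fixes notation and proves a counting lemma. Section~\ref{S-TOP} states the problem and the known results. Section~\ref{S-SMP} contains the direct formula, a backtracking procedure and the main theorem. Section~\ref{S-DM} deals with dense matrices, and Section~\ref{S-ASP} with scheduling.

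\section{Preliminary results}
\label{S-PR}

\subsection{Idempotent semifield}

We work in a commutative semifield $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ that is totally ordered and has $x\oplus y=\max(x,y)$. The sign $\otimes$ is omitted. We exclude the two-element semifield, and fix an element $\tau>\mathbb{1}$. Every finite set of nonzero elements then has a nonzero strict lower bound. The basic example is $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$, $\mathbb{1}=0$, and $\otimes$ is ordinary addition.

Formulas for cardinalities and probabilities, and all formulas in Section~\ref{S-CL}, use ordinary arithmetic.

\subsection{Matrix and vector algebra}

Matrix operations are defined by the usual rules with $\oplus$ and $\otimes$, and inequalities are read entry-wise. A matrix without zero rows is row-regular. A vector $\bm{x}$ without zero components is regular, which we write as $\bm{x}>\bm{0}$. Its conjugate $\bm{x}^{-}$ is obtained by transposing $\bm{x}$ and inverting each component. The vector $\bm{1}$ has all components equal to $\mathbb{1}$, and $\bm{e}_{k}$ is column $k$ of the identity matrix $\bm{I}$.

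Vectors are linearly independent if none of them is a linear combination of the others. A matrix $\bm{S}$ generates a set of regular vectors if this set equals $\{\bm{S}\bm{v}:\bm{v}>\bm{0}\}$.

\subsection{Counting lemma}
\label{S-CL}

Fix a real number $w$ with $0<w\leq1$. For a finite set $O$ and positive variables $t_{l}$, put
$$
\psi_{O}(t)=\sum_{l\in O}\frac{1}{t_{l}}+w\sum_{\{l,l'\}\subseteq O}\frac{1}{t_{l}t_{l'}},
$$
where the second sum is over two-element subsets, so that $\psi_{\emptyset}=0$. Given a partition $\mathcal{O}=(O_{i})$ of a finite set $J$, with empty blocks allowed, define
$$
P_{\mathcal{O}}(t)=\prod_{l\in J}t_{l}\prod_{i}\psi_{O_{i}}(t).
$$
This polynomial has nonnegative coefficients and degree at most one in each variable. In particular, it is nondecreasing in each variable.

\begin{lemma}
\label{L-count}
The following statements hold:
\begin{enumerate}
\item
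If $t_{l}\geq2-w/2$ for all $l\in J$, then $\sqrt{P_{\mathcal{O}}(t)}\geq\prod_{i}|O_{i}|$.
\item
Let $j\in J$ and $B\subseteq J\setminus\{j\}$. Let $\mathcal{O}'$ be the partition of $J\setminus\{j\}$ into $B$ and the sets $O_{i}\setminus(B\cup\{j\})$, and let $t'$ result from $t$ by adding $w$ to each $t_{l}$ with $l\in B\cup\{j\}$. Then
$$
\sqrt{P_{\mathcal{O}}(t)}+w\sqrt{P_{\mathcal{O}'}(t)}\leq\sqrt{P_{\mathcal{O}}(t')}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, it suffices to take all $t_{l}$ equal to $c=2-w/2\geq3/2$, and to check that a block of size $o$ contributes a factor of at least $o^{2}$ to $P_{\mathcal{O}}$. This is clear for $o\leq1$. For $o\geq2$, the factor is
$$
oc^{o-2}\bigl(c+w(o-1)/2\bigr)\geq2o(3/2)^{o-2}\geq o^{2}.
$$

For the second statement, write $P=P_{\mathcal{O}}$ and $Q=P_{\mathcal{O}'}$. If $\mathcal{O}'$ has an empty block, then $Q=0$, and the claim follows from monotonicity. Assume that it has none. With $\alpha_{O}=1+w\sum_{l\in O}1/t_{l}$, we have
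\begin{equation}
t_{l}\psi_{O}=t_{l}\psi_{O\setminus\{l\}}+\alpha_{O\setminus\{l\}},
\qquad
l\in O.
\label{E-split}
\end{equation}
Hence, differentiating $P_{\mathcal{O}}$ in $t_{l}$ amounts to deleting $l$ from $J$ and from its block.

Put $D=\partial P/\partial t_{j}$, and let $X\ne\emptyset$ be the block containing $j$, with $j$ removed. By \eqref{E-split},
$$
P=yD,
\qquad
y=t_{j}+\alpha_{X}/\psi_{X}.
$$
We claim that $y$ is nondecreasing in every variable. For $l\in X$, put $Y=X\setminus\{l\}$ and $u=1/t_{l}$. Then
$$
\frac{\alpha_{X}}{\psi_{X}}=\frac{\alpha_{Y}+wu}{\psi_{Y}+\alpha_{Y}u}.
$$
Expanding $\alpha_{Y}^{2}$ shows that $w\psi_{Y}\leq\alpha_{Y}^{2}$. The fraction is therefore nonincreasing in $u$, which proves the claim.

Next, since $D$ does not involve $t_{j}$ and has degree at most one in each variable, Taylor's formula gives
$$
D(t')=\sum_{B'\subseteq B}w^{|B'|}\prod_{l\in J\setminus(B'\cup\{j\})}t_{l}\ \prod_{i}\psi_{O_{i}\setminus(B'\cup\{j\})}(t).
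$$
The term with $B'=\emptyset$ is $D(t)$. In the terms with $|B'|=1,2$, we bound each factor $\psi$ from below by $\psi_{O_{i}\setminus(B\cup\{j\})}(t)$, and find that their sum is at least $wQ(t)$. Thus, $D(t')\geq D(t)+wQ(t)$.

Since $y(t')\geq y(t)+w$, the Cauchy--Schwarz inequality yields
$$
P(t')\geq(y(t)+w)(D(t)+wQ(t))\geq\bigl(\sqrt{P(t)}+w\sqrt{Q(t)}\bigr)^{2},
$$
as required.
\end{proof}

\section{Tropical optimization problem}
\label{S-TOP}

Let $\bm{A}=(a_{ij})\in\mathbb{X}^{m\times n}$ be row-regular, $\bm{p}\in\mathbb{X}^{m}$ nonzero, and $\bm{q}\in\mathbb{X}^{n}$ regular. We seek the regular vectors $\bm{x}$ that
\begin{equation}
\text{minimize}\quad\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-min}
\end{equation}
A row with $p_{i}=\mathbb{0}$ has no effect on the objective function. We delete such rows, and assume from now on that $\bm{p}$ is regular.

Put $\Delta=(\bm{A}\bm{q})^{-}\bm{p}$. The sparsified matrix $\widehat{\bm{A}}$ has $\widehat{a}_{ij}=a_{ij}$ if $a_{ij}\geq\Delta^{-1}p_{i}q_{j}^{-1}$, and $\widehat{a}_{ij}=\mathbb{0}$ otherwise. We denote by $d_{j}$ the number of nonzero entries in its column $j$.

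\begin{lemma}[{\cite[Lemmas~7 and~9]{K17}}]
\label{L-char}
The matrix $\widehat{\bm{A}}$ is row-regular, and the minimum in \eqref{P-min} is $\Delta$. A regular vector $\bm{x}$ attains it if and only if
$$
\widehat{\bm{A}}\bm{x}\geq\Delta^{-1}(\bm{q}^{-}\bm{x})\bm{p}.
$$
\end{lemma}

The theorem to be improved is the following.

\begin{theorem}[{\cite[Theorem~12]{K17}}]
\label{T-source}
Let $\bm{A}_{1}$ range over the matrices that retain one nonzero entry in each row of $\widehat{\bm{A}}$ and are zero elsewhere. Collect the columns of all matrices $\bm{I}\oplus\Delta^{-1}\bm{A}_{1}^{-}\bm{p}\bm{q}^{-}$, where $\bm{A}_{1}^{-}$ is the transpose of $\bm{A}_{1}$ with the nonzero entries inverted. Successive removal of dependent columns gives a matrix $\bm{S}_{0}$ that generates the regular solutions of \eqref{P-min}.
\end{theorem}

By \cite[Theorem~1]{AGKnumber}, a cone defined in $\mathbb{R}_{\max,+}^{n}$ by $m$ tropical linear inequalities has at most $U_{m,n}$ extreme rays. Here, for $n\geq3$ and $\nu=\lfloor(n-1)/2\rfloor$,
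$$
U_{m,n}=
\begin{cases}
\binom{m+\nu+1}{\nu}+\binom{m+\nu}{\nu-1},&\text{if $n$ is odd};\\[2pt]
2\binom{m+\nu+1}{\nu},&\text{if $n$ is even}.
\end{cases}
$$
We use this result only for comparison, through the estimates
\begin{equation}
m^{\nu}/\nu!\leq U_{m,n}\leq2\bigl(e(m+\nu+1)/\nu\bigr)^{\nu}.
\label{I-U}
\end{equation}

\section{Solution to the minimization problem}
\label{S-SMP}

\subsection{Complete solution without enumeration}

\begin{theorem}
\label{T-direct}
For a regular vector $\bm{u}\in\mathbb{X}^{n}$, define
\begin{equation}
\pi(\bm{u})=(\bm{u}^{-}\oplus\Delta^{-1}(\widehat{\bm{A}}\bm{u})^{-}\bm{p}\bm{q}^{-})^{-}.
\label{E-pi}
\end{equation}
Then $\pi(\bm{u})$ is the greatest solution $\bm{x}$ of \eqref{P-min} such that $\bm{x}\leq\bm{u}$, and is computed in $O(mn)$ operations. In particular, the regular solutions are exactly the vectors $\bm{x}=\pi(\bm{u})$ with $\bm{u}>\bm{0}$.
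\end{theorem}

\begin{proof}
The scalar $\alpha=\Delta((\widehat{\bm{A}}\bm{u})^{-}\bm{p})^{-1}$ is the greatest one for which $\widehat{\bm{A}}\bm{u}\geq\alpha\Delta^{-1}\bm{p}$. The vector $\bm{x}=\pi(\bm{u})$ has components $x_{j}=\min(u_{j},\alpha q_{j})$, and so $\bm{q}^{-}\bm{x}\leq\alpha$.

For each row $i$, choose $j$ with $\widehat{a}_{ij}u_{j}\geq\alpha\Delta^{-1}p_{i}$. The entry $\widehat{a}_{ij}$ is nonzero, and hence $\widehat{a}_{ij}\alpha q_{j}\geq\alpha\Delta^{-1}p_{i}$ by the definition of $\widehat{\bm{A}}$. Together, these inequalities give $\widehat{a}_{ij}x_{j}\geq\alpha\Delta^{-1}p_{i}$. By Lemma~\ref{L-char}, $\bm{x}$ is a solution.

Let $\bm{x}'\leq\bm{u}$ be any regular solution, and put $\beta=\bm{q}^{-}\bm{x}'$. From $\widehat{\bm{A}}\bm{u}\geq\widehat{\bm{A}}\bm{x}'\geq\beta\Delta^{-1}\bm{p}$, we obtain $\beta\leq\alpha$. Thus, $\bm{x}'\leq\beta\bm{q}\leq\alpha\bm{q}$, and $\bm{x}'\leq\bm{x}$. It follows that $\pi$ fixes every solution. The operation count is evident from \eqref{E-pi}.
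\end{proof}

\begin{example}
The running example of \cite{K17} has, in $\mathbb{R}_{\max,+}$,
$$
\widehat{\bm{A}}=\begin{pmatrix}2&\mathbb{0}\\4&1\end{pmatrix},
\quad
\bm{p}=\begin{pmatrix}5\\2\end{pmatrix},
\quad
\bm{q}=\begin{pmatrix}1\\2\end{pmatrix},
\quad
\Delta=2.
$$
In ordinary notation, \eqref{E-pi} reads $x_{1}=u_{1}$, $x_{2}=\min(u_{2},u_{1}+1)$, and gives the half-plane $x_{2}\leq x_{1}+1$.
\end{example}

\subsection{Characterization of generators}

We now turn to the linear representation in Theorem~\ref{T-source}. Introduce the variables $z_{j}=q_{j}^{-1}x_{j}$ and the matrix $\bm{H}$ with entries $h_{ij}=\Delta p_{i}^{-1}\widehat{a}_{ij}q_{j}$. It has the same zero pattern as $\widehat{\bm{A}}$, and its nonzero entries are at least $\mathbb{1}$. By Lemma~\ref{L-char}, the solutions become the regular vectors in the set
$$
K=\{\bm{z}\in\mathbb{X}^{n}:\bm{H}\bm{z}\geq(\bm{1}^{T}\bm{z})\bm{1}\},
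$$
which is closed under linear combinations. For $k=1,\ldots,n$, let $E_{k}$ be the set of minimal elements of
$$
F_{k}=\{\bm{z}\in\mathbb{X}^{n}:\bm{z}\leq\bm{1},\ z_{k}=\mathbb{1},\ \bm{H}\bm{z}\geq\bm{1}\}\subseteq K,
$$
and put $E=E_{1}\cup\cdots\cup E_{n}$. The next lemma adapts known facts \cite{BSS,AGKpolar} to the present setting.

\begin{lemma}
\label{L-basis}
The following statements hold:
\begin{enumerate}
\item
A vector $\bm{z}\in F_{k}$ belongs to $E_{k}$ if and only if, for each $j\ne k$ with $z_{j}\ne\mathbb{0}$, some row $i$ has $h_{ij}z_{j}=\mathbb{1}$ and $h_{il}z_{l}<\mathbb{1}$ for all $l\ne j$.
\item
The matrix whose columns are the vectors of $E$ generates the regular vectors of $K$. Every matrix that generates them has a nonzero multiple of each vector of $E$ among its columns.
\item
In the variables $z_{j}$, the columns of $\bm{S}_{0}$ are the vectors of $E$, up to order and scaling.
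\end{enumerate}
\end{lemma}

\begin{proof}
Take $\bm{z}\in F_{k}$ and $j\ne k$. The least value that can replace $z_{j}$ without leaving $F_{k}$ is $\bigoplus_{i}h_{ij}^{-1}$, taken over the rows with $h_{il}z_{l}<\mathbb{1}$ for all $l\ne j$. A vector is minimal exactly when no single component can be lowered, which proves the first statement and shows that $E$ is finite. A row that certifies the condition for $j$ still does so after other components decrease. By lowering the components in turn, we thus find an element of $E_{k}$ below any vector of $F_{k}$. In particular, $E_{k}\ne\emptyset$, because $\bm{1}\in F_{k}$.

Let $\bm{z}\in K$ be nonzero, and scale it so that $\bm{1}^{T}\bm{z}=\mathbb{1}$. For each $k$, choose $\bm{s}_{k}\in E_{k}$ below the vector $\bm{z}\oplus\bm{e}_{k}\in F_{k}$. Then $z_{k}\bm{s}_{k}\leq\bm{z}$, with equality in component $k$, and so $\bm{z}=\bigoplus_{k}z_{k}\bm{s}_{k}$. Hence, $K$ is the linear span of $E$. If $\bm{z}$ is regular, we can add every vector of $E$ with the coefficient $\min_{j}z_{j}$ without changing the sum. Conversely, any combination of all vectors of $E$ with nonzero coefficients is regular.

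Suppose now that $\bm{S}$ generates the regular vectors of $K$. For a column $\bm{s}$ of $\bm{S}$ and any $\varepsilon>\mathbb{0}$, we have $\bm{s}\oplus\varepsilon\bm{S}\bm{1}\in K$, and thus $\bm{H}\bm{s}\oplus\varepsilon\bm{H}\bm{S}\bm{1}\geq(\bm{1}^{T}\bm{s})\bm{1}$. Taking $\varepsilon$ small shows that $\bm{s}\in K$.

Let $\bm{z}\in E_{k}$. Scale each column of $\bm{S}$ with nonzero component $k$ to make this component $\mathbb{1}$, and take a nonzero $\varepsilon<\mathbb{1}$ below all nonzero entries of these columns. Since $\bm{z}\oplus\varepsilon\bm{1}$ is a regular vector of $K$, one of these columns satisfies $\bm{s}\leq\bm{z}\oplus\varepsilon\bm{1}$. By the choice of $\varepsilon$, we have $\bm{s}\leq\bm{z}$. Then $\bm{s}\in F_{k}$, and minimality gives $\bm{s}=\bm{z}$.

Finally, $\bm{S}_{0}$ contains a multiple of each vector of $E$, and any further column would depend on these.
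\end{proof}

Thus, $g=|E|$ is both the number of columns in $\bm{S}_{0}$ and the least number of columns in any generating matrix.

\subsection{Backtracking procedure}

Append to $\bm{H}$ a row numbered $0$, with all entries equal to $\mathbb{1}$. Say that row $i$ is above row $i'$ in column $j$ if $h_{ij}>h_{i'j}$, or if $h_{ij}=h_{i'j}$ and $i>i'$. Each column now orders the rows linearly, and a row $i\geq1$ is above row $0$ exactly when $h_{ij}\ne\mathbb{0}$. In a nonempty set of rows, the one that is highest in column $j$ is said to own this column.

A node of the procedure is a triple $(R,T,J)$, where $R$ and $T$ are disjoint sets of rows, $0\in T$, and $J$ is a set of columns. For $i\in T$, let $O_{i}$ be the set of columns in $J$ that $i$ owns in $T$. These sets form a partition $\mathcal{O}$ of $J$. The root is $(\{1,\ldots,m\},\{0\},\{1,\ldots,n\})$.

A node is a leaf if no row of $R$ owns a column of $J$ in $R\cup T$. Otherwise, let $j\in J$ be the first column whose owner $\rho$ in $R\cup T$ belongs to $R$. The left and right children of the node are
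\begin{equation}
(R\setminus\{\rho\},\ T,\ J),
\qquad
(R\setminus\{\rho\},\ T\cup\{\rho\},\ J\setminus\{j\}).
\label{E-children}
\end{equation}

To relate this tree to $E$, consider a map $f$ from a subset of $J$ to $R\cup T$. A column $l$ in its domain covers the row $f(l)$ and all rows above $f(l)$ in column $l$. We call $f$ a cover of the node if
\begin{enumerate}
\item[(a)] every row of $R\cup T$ is covered;
\item[(b)] each row $f(l)$ is covered by no column other than $l$;
\item[(c)] every row of $T$ is a value of $f$.
\end{enumerate}
By (b) and (c), a cover is injective, and
\begin{equation}
f(l)\ \text{owns column $l$ in}\ T\cup\{f(l)\}.
\label{E-owns}
\end{equation}
In particular, $h_{f(l),l}\geq\mathbb{1}$. For a cover $f$ of the root, define the vector $\bm{z}(f)$ to have components $h_{f(l),l}^{-1}$ on the domain of $f$, and $\mathbb{0}$ elsewhere. By (a), it belongs to $F_{k}$, where $f(k)=0$.

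\begin{lemma}
\label{L-tree}
The following statements hold:
\begin{enumerate}
\item
Every vector of $E_{k}$ equals $\bm{z}(f)$ for a cover $f$ of the root with $f(k)=0$.
\item
The covers of an inner node are in bijection with the disjoint union of the sets of covers of its children.
\item
A leaf with $R\ne\emptyset$ has no cover. A leaf with $R=\emptyset$ has $\prod_{i\in T}|O_{i}|$ covers, obtained by mapping one column of each $O_{i}$ to $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm{z}\in E_{k}$. Put $f(k)=0$. For $l\ne k$, let $f(l)$ be the lowest of the rows $i\geq1$ with $h_{il}z_{l}\geq\mathbb{1}$, if there are any. Conditions (a) and (c) hold, and row $0$ is covered only by column $k$. As long as some $f(l)$ with $l\ne k$ is covered by another column, replace it by the next row above it, or remove $l$ from the domain if there is no such row. These steps preserve the properties just listed, and end with a cover such that $\bm{z}(f)\leq\bm{z}$. Minimality forces equality.

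Now consider an inner node. As $\rho$ is the highest row of $R\cup T$ in column $j$, this column covers $\rho$ whenever it is in the domain. The covers of the node fall into three classes.

The covers that do not take the value $\rho$ are exactly the covers of the left child that also cover $\rho$.

If $f(j)=\rho$, then column $j$ covers no other row of $R\cup T$. Removal of $j$ from the domain gives a cover of the left child that, by (b), does not cover $\rho$. Conversely, such a cover of the left child is undefined at $j$, and extends by $f(j)=\rho$.

If $f(l)=\rho$ for some $l\ne j$, then $f$ is undefined at $j$ by (b). These maps are exactly the covers of the right child. This proves the second statement.

At a leaf, every row of $R$ lies below some row of $T$ in each column of $J$. By \eqref{E-owns}, no row of $R$ is covered, and $f(l)=i$ implies $l\in O_{i}$. If $R=\emptyset$, any choice of one column from each $O_{i}$ satisfies (a)--(c).
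\end{proof}

The procedure traverses the tree and abandons every node with an empty block $O_{i}$, since this block remains empty in all descendants. It lists the covers of the leaves and carries them to the root by the above bijections. Finally, it keeps the vectors $\bm{z}(f)$ that pass the test in Lemma~\ref{L-basis}, and removes repetitions by sorting. The result is $E$, obtained without any test of linear dependence.

\subsection{Complete solution with the least number of generators}

We can now prove the main result.

\begin{theorem}
\label{T-main}
Let column $j$ of the sparsified matrix of problem \eqref{P-min} have $d_{j}$ nonzero entries. Put $t_{j}=d_{j}+3/2$, and
$$
\Gamma=\Bigl(\prod_{j=1}^{n}t_{j}\Bigr)^{1/2}\Bigl(\sum_{j=1}^{n}\frac{1}{t_{j}}+\sum_{j<l}\frac{1}{t_{j}t_{l}}\Bigr)^{1/2}.
$$
Let $\bm{S}_{0}$ have the columns $(q_{1}z_{1},\ldots,q_{n}z_{n})^{T}$ for $\bm{z}\in E$.

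Then the regular solutions are exactly the vectors $\bm{x}=\bm{S}_{0}\bm{v}$ with $\bm{v}>\bm{0}$, and no matrix with fewer columns generates them. The number $g$ of columns satisfies
\begin{equation}
g\leq\Gamma\leq\Bigl(\sum_{k=1}^{n}\prod_{j\ne k}(d_{j}+2)\Bigr)^{1/2},
\label{I-main}
\end{equation}
and the backtracking procedure finds $\bm{S}_{0}$ in $\Gamma(m+n)^{O(1)}$ operations. Moreover, for every real $w$ with $0<w\leq1$,
\begin{equation}
g\leq w^{-\nu}\Bigl(\sum_{k=1}^{n}\prod_{j\ne k}(wd_{j}+2)\Bigr)^{1/2}.
\label{I-weighted}
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{L-basis}. By Lemma~\ref{L-tree},
\begin{equation}
g\leq N,
\qquad
N=\sum_{\text{leaves}}\ \prod_{i\in T}|O_{i}|.
\label{I-leaves}
\end{equation}

Fix $w$, and assign to each node $(R,T,J)$ the numbers
$$
t_{l}=2-w/2+w\,|\{i\in R:h_{il}\ne\mathbb{0}\}|,
\qquad
\Phi=w^{|T|-1}\sqrt{P_{\mathcal{O}}(t)}.
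$$
We show that the value of $\Phi$ at an inner node is at least the sum of its values at the children \eqref{E-children}. Let $B$ be the set of columns in $J\setminus\{j\}$ that $\rho$ owns in $T\cup\{\rho\}$. The left child has the same partition $\mathcal{O}$ as its parent, and the right child has the partition $\mathcal{O}'$ of Lemma~\ref{L-count}. Both children have the same numbers $t_{l}$. In every column of $B\cup\{j\}$, row $\rho$ is above row $0$, and so has a nonzero entry. The numbers $t_{l}$ of the parent are therefore larger by $w$ in these columns, and no smaller in the others. The second statement of Lemma~\ref{L-count} and the monotonicity of $P_{\mathcal{O}}$ give the claim.

Summing over the tree, and applying the first statement of Lemma~\ref{L-count} at the leaves, we obtain
\begin{equation}
\sum_{\text{leaves}}w^{|T|-1}\prod_{i\in T}|O_{i}|\leq\Phi(\text{root}).
\label{I-potential}
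\end{equation}
At the root, the partition has one block, and $t_{l}=wd_{l}+2-w/2$. With $\sigma_{r}$ denoting the elementary symmetric polynomial of degree $r$ in $n$ variables,
$$
\Phi(\text{root})^{2}=\sigma_{n-1}(t)+w\sigma_{n-2}(t)\leq\sigma_{n-1}(t_{1}+w/2,\ldots,t_{n}+w/2).
$$
The inequality holds because the partial derivatives of $\sigma_{n-1}$ add up to $2\sigma_{n-2}$. For $w=1$, we have $\Phi(\text{root})=\Gamma$, which gives $N\leq\Gamma$ and \eqref{I-main}.

Every node has $|J|=n+1-|T|$. If all its blocks are nonempty, then $|J|\geq|T|$, and hence $|T|-1\leq\nu$. The left side of \eqref{I-potential} is thus at least $w^{\nu}N$, which proves \eqref{I-weighted}.

It remains to estimate the work. From any node without empty blocks, a chain of left children leads to a leaf without empty blocks. There are at most $N$ such leaves, and the depth of the tree is at most $m$. The procedure therefore visits $O(mN)$ nodes and handles at most $N$ covers. Each of these takes polynomial time, including its share of the sorting.
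\end{proof}

\subsection{Sharpness of the bound}

In the examples, we take $\bm{p}=\bm{1}$ and $\bm{q}=\bm{1}$. All nonzero entries of $\bm{A}$ are at least $\mathbb{1}$, and the largest entry of some row equals $\mathbb{1}$. Hence, $\Delta=\mathbb{1}$ and $\bm{A}=\widehat{\bm{A}}=\bm{H}$. The examples are products of staircases, a standard construction for lower bounds of this kind (cf.~\cite{KRSV}).

\begin{example}
\label{X-stairs}
Let $\bm{W}_{r}$ be the matrix with rows $(\tau^{i},\tau^{r+1-i})$ for $i=1,\ldots,r$. The inequality $\bm{W}_{r}\bm{z}\geq\bm{1}$ has $r+1$ minimal solutions:
$$
(\tau^{-1},\mathbb{0})^{T},
\qquad
(\mathbb{0},\tau^{-1})^{T},
\qquad
(\tau^{-i},\tau^{i-r-2})^{T},\quad i=2,\ldots,r.
$$
Place $\bm{W}_{r_{1}},\ldots,\bm{W}_{r_{\nu}}$ block-diagonally in the first $2\nu$ of the $n$ columns, and add the row $\bm{e}_{n}^{T}$. The blocks are independent, and so
$$
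g\geq|E_{n}|=(r_{1}+1)\cdots(r_{\nu}+1).
$$
If $n$ is odd, the numbers $d_{j}$ are $r_{1},r_{1},\ldots,r_{\nu},r_{\nu},1$. As all $r_{i}$ tend to infinity, both bounds in \eqref{I-main} are $(1+o(1))r_{1}\cdots r_{\nu}$, and thus are asymptotically attained. With equal $r_{i}$, the ratio $U_{m,n}/g$ tends to $\nu^{\nu}/\nu!$.
\end{example}

Denote by $G(n,L)$ the largest $g$ among problems with $n$ unknowns and at most $L$ nonzero entries in the sparsified matrix.

\begin{corollary}
\label{C-total}
Let $n\geq3$ and $\delta=L/n\geq2n$. Then
$$
\begin{aligned}
\delta^{\nu}&\leq G(n,L)\leq\sqrt{en}\,\delta^{\nu},&&\text{if $n$ is odd};\\
\tfrac{3}{4}n\delta^{\nu}&\leq G(n,L)\leq\sqrt{2e}\,n\delta^{\nu},&&\text{if $n$ is even}.
\end{aligned}
$$
If, instead, $\delta$ is a fixed positive integer and $n\to\infty$, then
$$
\sqrt{\delta+1}-o(1)\leq G(n,\delta n)^{1/n}\leq\sqrt{\delta+3/2}+o(1).
$$
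\end{corollary}

\begin{proof}
By Maclaurin's inequality, \eqref{I-weighted} implies $g\leq w^{-\nu}\sqrt{n}\,(w\delta+2)^{(n-1)/2}$. With $w=2n/\delta$, this becomes
$$
g\leq\sqrt{n}\,\delta^{\nu}(2n)^{(n-1)/2-\nu}(1+1/n)^{(n-1)/2},
$$
which gives the first two upper bounds.

For odd $n$, use Example~\ref{X-stairs} with $r_{i}=\lfloor(L-1)/(n-1)\rfloor$, so that $r_{i}+1\geq\delta$. For even $n$, take $n/2$ diagonal blocks $\bm{W}_{r}$ with $r=\lfloor\delta\rfloor-1$, and add the row $\bm{1}^{T}$. Each $E_{k}$ then has $(r+1)^{\nu}$ elements. These sets are disjoint, as a vector of $E_{k}$ equals $\mathbb{1}$ only in component $k$. Thus,
$$
g=n\lfloor\delta\rfloor^{\nu}\geq n\delta^{\nu}(1-\nu/(2n))\geq\tfrac{3}{4}n\delta^{\nu}.
$$

For fixed $\delta$, the inequality of arithmetic and geometric means gives $\Gamma\leq n(\delta+3/2)^{n/2}$, and Example~\ref{X-stairs} with $r_{i}=\delta$ gives the lower bound.
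\end{proof}

The theorem also yields a bound for arbitrary one-sided inequalities.

\begin{corollary}
\label{C-onesided}
Let $\bm{M}$ be a row-regular matrix with $d_{j}$ nonzero entries in column $j=1,\ldots,n$, and let $\bm{b}$ be regular. Then the inequality $\bm{M}\bm{z}\geq\bm{b}$ has at most $\prod_{j}\sqrt{d_{j}+3/2}$ minimal solutions.
\end{corollary}

\begin{proof}
After scaling rows and columns, we can assume that $\bm{b}=\bm{1}$, and that all nonzero entries of $\bm{M}$ are at least $\mathbb{1}$. The minimal solutions, say $Z$ in number, then satisfy $\bm{z}\leq\bm{1}$. Form a block-diagonal matrix from $s$ copies of $\bm{M}$ and the block $(\mathbb{1})$. The set $E_{k}$ for its last column has $Z^{s}$ elements. Theorem~\ref{T-main} gives $Z^{s}\leq\sqrt{5/2}\,(ns+1)\prod_{j}(d_{j}+3/2)^{s/2}$. Take $s$th roots and let $s\to\infty$.
\end{proof}

Here $3/2$ cannot be replaced by $1$, since a single row with three nonzero entries has $3>2^{3/2}$ minimal solutions.

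\section{Problems with dense matrices}
\label{S-DM}

When sparsification removes few entries, a bound in terms of $m$ is more informative. The same tree shows that $U_{m,n}$ can be reduced by an exponential factor, whatever the zero pattern.

\begin{theorem}
\label{T-rows}
There is an absolute constant $c_{0}$ such that, for $n\geq3$ and $m\geq3n$, every problem \eqref{P-min} satisfies
$$
g\leq c_{0}e^{-n/180}\,\frac{m^{\nu}}{\nu!}\leq c_{0}e^{-n/180}\,U_{m,n}.
$$
For all such $m$ and $n$, some problem has $g\geq2^{-n}U_{m,n}$.
\end{theorem}

\begin{proof}
Call a set $I\subseteq\{1,\ldots,m\}$ rich if each of its rows owns, in $I$, at least two of the $n$ columns. Subsets of rich sets are rich. Let $\theta_{s}$ be the probability that $s$ rows, drawn independently and uniformly, are distinct and form a rich set.

Consider a leaf without empty blocks, and put $I=T\setminus\{0\}$ and $s=|I|\leq\nu$. A row $i\in I$ owns the columns of $O_{i}$, and also the column that was removed from $J$ when $i$ entered $T$. Hence, $I$ is rich. Different leaves have different sets $I$, by \eqref{E-children}. Since the $s+1$ blocks contain $n-s$ columns, and $o\leq2^{o-1}$ for integers $o\geq1$, the leaf contributes at most $2^{n-1-2s}\leq2\cdot4^{\nu-s}$ to \eqref{I-leaves}. Using $4\nu/m\leq2/3$, we obtain
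\begin{equation}
g\leq2\sum_{s=0}^{\nu}4^{\nu-s}\theta_{s}\frac{m^{s}}{s!}\leq2\frac{m^{\nu}}{\nu!}\sum_{s=0}^{\nu}(2/3)^{\nu-s}\theta_{s}.
\label{I-rich}
\end{equation}
For $\nu<20$, the estimate $\theta_{s}\leq1$ suffices. Assume $\nu\geq20$, and put $\kappa=\lfloor\nu/20\rfloor$, $r=\nu-\kappa$ and $b=2\kappa+2$. We claim that, with an absolute constant $c_{1}$,
\begin{equation}
\theta_{s}\leq(4/5)^{s-r}+c_{1}(5/6)^{\nu}.
\label{I-theta}
\end{equation}

This is trivial for $s\leq r$, so let $s>r$. Suppose that the first $r$ draws are distinct and form a rich set $I_{0}$. Let $V\subseteq\{1,\ldots,r\}$ be the set of draws whose rows own at least three columns in $I_{0}$, and let $\Lambda$ be the set of the columns they own. As $n-2r\leq b$, we have
$$
3|V|\leq|\Lambda|=n-2(r-|V|)\leq b+2|V|,
$$
and so $|V|\leq b$ and $|\Lambda|\leq3b$. Let $Y\subseteq\{1,\ldots,m\}$ consist of the rows that, in some column of $\Lambda$, are above all rows drawn at the positions in $V$.

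No row of $I_{0}$ belongs to $Y$. If all $s$ draws are distinct and form a rich set, then each row that owns exactly two columns in $I_{0}$ must keep both. Every later row therefore owns a column of $\Lambda$, and belongs to $Y$.

The set $Y$ is determined by the first $r$ draws. Hence, the outcomes with $|Y|\leq4m/5$ contribute at most $(4/5)^{s-r}$ to $\theta_{s}$.

To bound the remaining outcomes, fix the pair $(V,\Lambda)$ in advance, and define $Y$ from it as above. Then $Y$ depends only on the draws in $V$. Given these draws, if $|Y|>4m/5$, the other $r-|V|$ of the first $r$ draws all miss $Y$ with probability at most $5^{-(r-b)}$. The number of pairs is at most
$$
\sum_{i\leq4b}\binom{r+n}{i}\leq6^{4b}(7/6)^{r+n}.
$$
We have $b\leq0.1\nu+2$, $r+n\leq3\nu+2$ and $r-b\geq0.85\nu-2$. Since $6^{0.4}(7/6)^{3}5^{-0.85}<0.83<5/6$, the union bound proves \eqref{I-theta}.

Substitution into \eqref{I-rich} gives
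$$
g\leq2\frac{m^{\nu}}{\nu!}\bigl(6(4/5)^{\kappa}+3c_{1}(5/6)^{\nu}\bigr).
$$
As $\ln(5/4)>2/9$ and $\nu\geq n/2-1$, the expression in parentheses is $O(e^{-n/180})$. Together with \eqref{I-U}, this proves the upper bounds.

For the lower bound, take Example~\ref{X-stairs} with $r_{i}=\lfloor(m-1)/\nu\rfloor$, and repeat the last row to have $m$ rows. Then $g\geq(m/\nu)^{\nu}$. Since $m+\nu+1\leq4m/3$ and $e<3$, estimate \eqref{I-U} gives $U_{m,n}\leq2\cdot4^{\nu}(m/\nu)^{\nu}\leq2^{n}g$.
\end{proof}

\section{Application to scheduling problems}
\label{S-ASP}

\subsection{Problem formulation and solution}

We use the model of \cite[Section~6]{K17}. A project has $n$ activities with start times $\bm{x}$ and finish times $\bm{y}$. Square matrices $\bm{A}$, $\bm{B}$ and $\bm{C}$ over $\mathbb{R}_{\max,+}$ hold the start-finish, start-start and finish-start time lags, and a regular vector $\bm{f}$ holds the deadlines. The spread of the finish times is to be made least:
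\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{1}^{T}\bm{y}\bm{y}^{-}\bm{1},\\
&\text{subject to}&&\bm{A}\bm{x}=\bm{y},\quad\bm{B}\bm{x}\leq\bm{x},\quad\bm{C}\bm{y}\leq\bm{x},\quad\bm{y}\leq\bm{f}.
\end{aligned}
\label{P-schedule}
\end{equation}
As in \cite{K17}, assume that $\bm{A}$ has no zero rows or columns, and that the digraph of $\bm{B}\oplus\bm{C}\bm{A}$ has no cycle of positive weight. Put
$$
\bm{G}=\bigoplus_{k=0}^{n-1}(\bm{B}\oplus\bm{C}\bm{A})^{k},
\qquad
\bm{D}=\bm{A}\bm{G},
\qquad
\Delta=(\bm{D}(\bm{1}^{T}\bm{D})^{-})^{-}\bm{1},
$$
and let $\widehat{\bm{D}}$ be the sparsified matrix of $\bm{D}$ for $\bm{p}=\bm{1}$ and $\bm{q}^{-}=\bm{1}^{T}\bm{D}$.

\begin{theorem}
\label{T-schedule}
The optimal schedules in \eqref{P-schedule} are exactly
$$
\bm{x}=\bm{G}(\bm{u}^{-}\oplus\Delta^{-1}(\widehat{\bm{D}}\bm{u})^{-}\bm{1}\bm{1}^{T}\bm{D})^{-},
\qquad
\bm{y}=\bm{A}\bm{x},
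\qquad
\bm{0}<\bm{u}\leq(\bm{f}^{-}\bm{D})^{-}.
$$
The choice $\bm{u}=(\bm{f}^{-}\bm{D})^{-}$ gives, in $O(n^{3})$ operations, the optimal schedule in which every activity starts and finishes latest.
\end{theorem}

\begin{proof}
It is shown in the proof of \cite[Theorem~14]{K17} that the feasible start times are $\bm{x}=\bm{G}\bm{u}$ with regular $\bm{u}\leq(\bm{f}^{-}\bm{D})^{-}$, and that the objective function equals $\bm{1}^{T}\bm{D}\bm{u}(\bm{D}\bm{u})^{-}\bm{1}$. This function has the form \eqref{P-min}. It is invariant under scaling of $\bm{u}$, so the upper bound does not change its minimum. By Theorem~\ref{T-direct}, its minimizers below $(\bm{f}^{-}\bm{D})^{-}$ are the vectors $\pi(\bm{u})$ with $\bm{u}\leq(\bm{f}^{-}\bm{D})^{-}$, and the greatest of them is $\pi((\bm{f}^{-}\bm{D})^{-})$. Multiplication by $\bm{G}$ and $\bm{A}$ preserves order. The matrix $\bm{G}$ is found by the Floyd--Warshall algorithm, and the other calculations also take $O(n^{3})$ operations.
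\end{proof}

\subsection{Illustrative example}

\begin{example}
The project with three activities in \cite{K17} has $\Delta=3$ and
$$
\bm{G}=\begin{pmatrix}0&-5&-3\\3&0&1\\2&-2&0\end{pmatrix},
\quad
\bm{D}=\begin{pmatrix}3&-1&0\\5&2&3\\6&2&4\end{pmatrix},
\quad
\bm{H}=\begin{pmatrix}0&0&\mathbb{0}\\2&3&2\\3&3&3\end{pmatrix}.
$$
The backtracking procedure branches on rows $3$, $2$ and $1$ in turn. The first two right children are abandoned, since $O_{0}$ becomes empty. One remaining leaf has $O_{0}=\{1,2,3\}$, and the other has $O_{0}=\{3\}$ and $O_{1}=\{2\}$. Their four covers give $E=\{\bm{e}_{1},\bm{e}_{2},\bm{e}_{1}\oplus\bm{e}_{3},\bm{e}_{2}\oplus\bm{e}_{3}\}$, which corresponds to the four columns of $\bm{S}_{0}$ found in \cite{K17}.

Take the deadlines $\bm{f}=(3,7,7)^{T}$. The vector $\bm{u}=(\bm{f}^{-}\bm{D})^{-}=(0,4,3)^{T}$ gives the finish times $(3,6,7)^{T}$, whose spread is not minimal. Formula \eqref{E-pi} lowers it to $(0,4,2)^{T}$. The latest optimal schedule is $\bm{x}=(0,4,2)^{T}$, $\bm{y}=(3,6,6)^{T}$.
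\end{example}

\section{Conclusions}

Sparsification gives all solutions of problem \eqref{P-min} by a single nonlinear formula with $n$ parameters. It also controls the size of the linear representation, through a bound in terms of the column counts that is asymptotically attained in every odd dimension. For matrices with at least $3n$ rows, the tropical upper bound theorem overestimates this size by a factor exponential in $n$.

Three gaps remain. We do not know whether the factor $\sqrt{n}$ in Corollary~\ref{C-total} is needed for odd $n$, or whether $3/2$ can be replaced by $1$ in Corollary~\ref{C-onesided} when all $d_{j}\geq2$. The constant $1/180$ in Theorem~\ref{T-rows} has not been optimized, and the exact exponential rate for dense matrices is open.

\begin{thebibliography}{99}

\bibitem{AFT}
G.~Agnarsson, S.~Felsner, and W.~T. Trotter, ``The maximum number of edges in a graph of bounded dimension, with applications to ring theory,'' \emph{Discrete Math.} \textbf{201} (1999) 5--19.

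\bibitem{AGKnumber}
X.~Allamigeon, S.~Gaubert, and R.~D. Katz, ``The number of extreme points of tropical polyhedra,'' \emph{J. Combin. Theory Ser. A} \textbf{118} (2011) 162--189, arXiv:0906.3492.

\bibitem{AGKpolar}
X.~Allamigeon, S.~Gaubert, and R.~D. Katz, ``Tropical polar cones, hypergraph transversals, and mean payoff games,'' \emph{Linear Algebra Appl.} \textbf{435} (2011) 1549--1574, arXiv:1004.2778.

\bibitem{AF}
N.~Alon and S.~Friedland, ``The maximum number of perfect matchings in graphs with a given degree sequence,'' \emph{Electron. J. Combin.} \textbf{15} (2008) N13.

\bibitem{BPS}
D.~Bayer, I.~Peeva, and B.~Sturmfels, ``Monomial resolutions,'' \emph{Math. Res. Lett.} \textbf{5} (1998) 31--46.

\bibitem{Butkovic}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{BSS}
P.~Butkovi\v{c}, H.~Schneider, and S.~Sergeev, ``Generators, extremals and bases of max cones,'' \emph{Linear Algebra Appl.} \textbf{421} (2007) 394--406.

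\bibitem{BT}
P.~Butkovi\v{c} and K.~P. Tam, ``On some properties of the image set of a max-linear mapping,'' in \emph{Tropical and Idempotent Mathematics}, Contemp. Math. 495. AMS, 2009.

\bibitem{CGQ}
G.~Cohen, S.~Gaubert, and J.-P. Quadrat, ``Duality and separation theorems in idempotent semimodules,'' \emph{Linear Algebra Appl.} \textbf{379} (2004) 395--422.

\bibitem{CG}
R.~A. Cuninghame-Green, \emph{Minimax Algebra}. Springer, 1979.

\bibitem{Elbassioni}
K.~M. Elbassioni, ``A note on systems with max-min and max-product constraints,'' \emph{Fuzzy Sets and Systems} \textbf{159} (2008) 2272--2277.

\bibitem{HL}
O.~J. Heilmann and E.~H. Lieb, ``Theory of monomer-dimer systems,'' \emph{Comm. Math. Phys.} \textbf{25} (1972) 190--232.

\bibitem{JL}
M.~Joswig and G.~Loho, ``Monomial tropical cones for multicriteria optimization,'' \emph{SIAM J. Discrete Math.} \textbf{34} (2020) 1172--1191, arXiv:1707.09305.

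\bibitem{KRSV}
H.~Kaplan, N.~Rubin, M.~Sharir, and E.~Verbin, ``Efficient colored orthogonal range counting,'' \emph{SIAM J. Comput.} \textbf{38} (2008) 982--1011.

\bibitem{K13}
N.~Krivulin, ``Explicit solution of a tropical optimization problem with application to project scheduling,'' arXiv:1303.5457.

\bibitem{K17}
N.~Krivulin, ``Algebraic solution of tropical optimization problems via matrix sparsification with application to scheduling,'' arXiv:1504.02602.

\bibitem{K18}
N.~Krivulin, ``Complete algebraic solution of multidimensional optimization problems in tropical semifield,'' arXiv:1706.00643.

\bibitem{K20}
N.~Krivulin, ``Complete solution of tropical vector inequalities using matrix sparsification,'' arXiv:2001.07806.

\end{thebibliography}

\end{document}
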